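# Error-Minimizing Gradient Quantization Can Make Adagrad Diverge on Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2022) analyse two quantized Adagrad methods, QCMD and QRDA, for unbiased quantizers. They then recommend threshold quantization, the biased ternary quantizer of least Euclidean error. We show that convergence does not extend to this quantizer, and that using more bits does not restore it.

Fix a finite symmetric alphabet containing zero, a number of workers and a batch size. Replace each gradient by the nearest scaled codeword, without error feedback. We construct a linear regression problem with i.i.d. Gaussian samples, of large dimension and rank-three covariance, on which both methods diverge. For each learning rate $\eta\le1$, with any prescribed probability below one, the excess loss is at least $1+\eta^2t$ in every round $t$. The regret is therefore $\Omega(T^2)$, which for QRDA is the largest order that any messages could cause.

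The failure comes from combining quantization with adaptivity. On every noiseless, unregularized Gaussian regression problem with one worker, small-step SGD with the same quantizer converges linearly, and unquantized mirror-descent Adagrad has polylogarithmic regret.

## 1 Introduction

Large models are trained on many machines, and exchanging gradients can take longer than computing them. Quantization reduces each message to one scale factor and a few bits per coordinate. The rounding can be made unbiased, as in QSGD [1] and TernGrad [13], or it can be chosen to minimize the error.

Xu et al. [14] combine quantization with the composite mirror descent (CMD) and regularized dual averaging (RDA) forms of Adagrad [6]. Their $O(1/\sqrt T)$ rates assume an unbiased quantizer. Because the bounds deteriorate with the quantization error, they adopt threshold quantization [9], which minimizes this error over all scaled ternary vectors. That quantizer is biased, so the natural improvement of their theorems would be to cover it.

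There is reason to expect such an improvement for well-behaved data. Xu et al. observe nearly Gaussian gradients, and symmetric noise is known to rescue other biased methods [2, 4]. We show that it is impossible even for Gaussian linear regression. Our contributions are as follows.

- **Divergence (Theorem 1).** For every finite symmetric alphabet containing zero, every number of workers and every batch size, there is a Gaussian regression problem on which QCMD and QRDA adagrad diverge under the error-minimizing quantizer. One instance serves all learning rates in $(0,1]$. The theorem includes the $\ell_1$ term, the selection of coordinates and the double quantization of [14].
- **Sharpness (Proposition 2).** The resulting $\Omega(T^2)$ regret is the worst possible order for QRDA. For QCMD it is the worst possible up to a logarithm.
- **Separation (Proposition 1).** Without label noise or regularization, neither worker-side quantization of small-step SGD nor unquantized CMD adagrad fails on any Gaussian regression problem.

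## 2 Related Work

Three lines of work are relevant.

**Failure of biased compression.** Sethares et al. [11] show that the signed-regressor LMS algorithm is unstable for certain inputs. Karimireddy et al. [7] give counterexamples for signSGD based on skewed noise, nonsmoothness, or data with a common sign pattern. The closest example is that of Beznosikov et al. [3], in which Top-1 gradient descent diverges for three workers holding different quadratics. Our three mutually opposed directions adapt their sign pattern.

These examples place the harmful structure directly in the data, and they already break the method without a preconditioner. In our example the data are Gaussian and identically distributed across workers, and the algorithm itself isolates the harmful directions. We know of no earlier divergence result of this kind.

**Symmetric noise.** Convergence under symmetry assumptions on the noise is known for signSGD [2] and for gradient clipping [4]. Proposition 1 uses the same idea of pairing a noise vector with its negative. It serves as a control for the main theorem.

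**Compressed adaptive methods.** Li et al. [10] and Wang et al. [12] prove convergence of compressed AMSGrad when the compressor keeps memory, through error feedback or compressed differences. The methods of [14] keep no such memory, and our result concerns that case. Reddi et al. [8] show that Adam can fail because it forgets past gradients. That mechanism is absent from Adagrad.

## 3 Problem Definition and Our Approach

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{soft}(v,\lambda)=\operatorname{sign}(v)(|v|-\lambda)_+$. The vector $q_{1:t,i}$ collects the $i$-th entries of $q_1,\dots,q_t$. In $\mathbb R^3$, the standard basis is $u_1,u_2,u_3$, and $\mathbf 1=(1,1,1)$. The positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

### 3.1 Problem Definition

**Gaussian regression.** A sample consists of features $a\sim N(0,\Sigma)$ in $\mathbb R^d$ and the label $\langle a,x^*\rangle+\sigma\omega$, where $\omega\sim N(0,1)$ is independent of $a$. The loss is half the squared residual, so the objective is

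$$F(x)=f(x)+\lambda\|x\|_1,\qquad f(x)=\tfrac12(x-x^*)^\top\Sigma(x-x^*)+\tfrac12\sigma^2 .$$

In round $t$, each of $M$ workers draws $b$ fresh samples and computes their average gradient $g_t^{(m)}$ at $x_t$. We put $\mathrm{Reg}_T=\sum_{t\le T}(F(x_t)-\min F)$. Its expectation equals the expected online regret against a minimizer of $F$.

**Error-minimizing quantizers.** An *alphabet* is a finite set $\mathcal A\subset\mathbb R$ with $\mathcal A=-\mathcal A$, $0\in\mathcal A$ and $\mathcal A\neq\{0\}$. The quantizer $Q(v)$ returns a nearest point to $v$ in

$$\mathcal C=\{s\,u:\ s\ge0,\ u\in\mathcal A^d\},$$

with any fixed measurable rule for ties. Threshold quantization is the case $\mathcal A=\{-1,0,1\}$. Symmetric integer and floating-point formats with an error-minimizing scale are also included.

The set $\mathcal C$ is a finite union of lines through the origin. Hence $Q(v)$ is a longest orthogonal projection of $v$ onto one of these lines.

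**The algorithms of [14].** Start from $x_1=0$. In round $t$, compute

$$q_t=Q\Big(\frac1M\sum_{m=1}^MQ\big(\tilde g_t^{(m)}\big)\Big),\qquad H_{t,i}=\delta+\|q_{1:t,i}\|,\qquad \theta_t=-\sum_{s\le t}q_s .$$

Then update by

$$\text{QCMD:}\quad x_{t+1,i}=\operatorname{soft}\Big(x_{t,i}-\frac{\eta q_{t,i}}{H_{t,i}},\ \frac{\eta\lambda}{H_{t,i}}\Big),\tag{1}$$

$$\text{QRDA:}\quad x_{t+1,i}=\frac{\eta}{H_{t,i}}\operatorname{soft}(\theta_{t,i},\ \lambda t).\tag{2}$$

The vector $\tilde g_t^{(m)}$ comes from the *selection rule*. Entry $i$ of $g_t^{(m)}$ is deleted (set to zero) if $x_{t,i}=0$ and a trial update, with $g_t^{(m)}$ in place of $q_t$, leaves that coordinate at zero. A deleted entry therefore has magnitude at most $\lambda$ in QCMD and at most $2\lambda t$ in QRDA.

### 3.2 Two Baselines

We first consider the quantizer and the adaptive learning rate separately.

**Proposition 1.** *Fix any Gaussian regression problem with $\sigma=\lambda=0$, and any $\mathcal A,M,b$.*

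*(a) There are $c,\eta_0>0$ such that, for $0<\eta\le\eta_0$, the iteration $x_{t+1}=x_t-\frac\eta M\sum_mQ(g_t^{(m)})$ satisfies $\mathbb Ef(x_{t+1})\le(1-c\eta)^tf(x_1)$.*

*(b) Let $\eta,\delta>0$ and $p\in(0,1)$. There is $C$ such that, for each $T\ge2$, update (1) without quantization has $\mathrm{Reg}_T\le C\log^4T$ with probability at least $1-p$.*

The proof is in Appendix A.1. When $M=1$, part (a) includes double quantization, since $Q\circ Q=Q$.

The next result limits how badly the two methods can behave.

**Proposition 2.** *Fix a Gaussian regression problem and $\eta,\delta>0$, $\lambda\ge0$. Update (2) has $\mathrm{Reg}_T=O(T^2)$ for every sequence of vectors $q_t$. QCMD has $\mathbb E\,\mathrm{Reg}_T=O(T^2\log T)$.*

The proof is in Appendix A.2.

### 3.3 The Hard Instance

The instance has four large parameters: reals $\tau$ and $A$, and integers $N$ and $n\ge N^3$. Let

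$$z=\tau\zeta\mathbf 1+z',\qquad \zeta\sim N(0,1),\quad z'\sim N(0,I_3),$$

with $\zeta$ and $z'$ independent. Let $W$ be the $6\times3$ matrix with rows

$$w_j=9u_j-\mathbf 1,\qquad w_{3+j}=9.9\,u_j\qquad(j=1,2,3).$$

For example, $w_1=(8,-1,-1)$. Split the $d$ coordinates into six blocks of sizes

$$(n_1,\dots,n_6)=(n,\ nN,\ nN^2,\ 1,\ N,\ N^2).$$

Every feature in block $k$ equals $\langle w_k,z\rangle/\sqrt{n_k}$. We call blocks $1,2,3$ *fast* and blocks $4,5,6$ *slow*.

The vector $x^*$ has one entry $-6A\sqrt{n_k}/9.9$ in each slow block $k$ and is zero elsewhere. Thus $\langle a,x^*\rangle=-6A\langle\mathbf 1,z\rangle$ and $\|x^*\|_1\le2NA$.

**Block coordinates.** If a vector has all entries in block $k$ equal to $v_k/\sqrt{n_k}$, we identify it with $(v_1,\dots,v_6)$. This identification preserves Euclidean norms. By Lemma 1 below, all gradients, messages and iterates have this form. From now on, their entries and $\ell_\infty$ norms refer to block coordinates.

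Write $X_t\in\mathbb R^6$ for the iterate. In block $k$ it obeys (1) or (2), with $\eta,\lambda,\delta$ replaced by

$$\alpha_k=\eta\sqrt{n_k},\qquad\lambda_k=\lambda\sqrt{n_k},\qquad\delta_k=\delta\sqrt{n_k}.\tag{3}$$

For a state $X$, define

$$e_j=A+X_j\ \ (j\le3),\qquad r=\max_{j\le 3}e_j,\qquad y=\sum_{j\le3}e_jw_j+\sum_{k\ge4}X_kw_k .$$

Since $w_1+w_2+w_3=6\cdot\mathbf 1$, the residual of a sample is $\langle z,y\rangle-\sigma\omega$. A worker's gradient is therefore

$$g=W\psi,\qquad\psi=\frac1b\sum_{\text{samples}}z\,\big(\langle z,y\rangle-\sigma\omega\big).\tag{4}$$

**The mechanism.** The block sizes are so different that a single scale can represent only one block, so the quantizer keeps essentially the largest entry of $g$. A slow block wins unless $\psi/\|\psi\|_\infty$ is near one of the cube corners $\pm v_j$, where $v_j=2u_j-\mathbf 1$. Near those corners, fast block $j$ wins.

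Without label noise, every mini-batch satisfies $\langle y,\psi\rangle\ge0$. When $e_j$ is the smallest of three positive errors, this excludes $v_j$ and leaves $-v_j$, where the update *increases* $e_j$. Such rounds are rare. However, by (3), Adagrad gives the fast blocks so large a learning rate that these rounds determine the trajectory.

## 4 Divergence Analysis

We first make the behaviour of the quantizer precise.

**Lemma 1.** *If $v$ is constant on blocks, then so is $Q(v)$. Let $\varepsilon\in(0,1)$, and let $N$ be large enough in terms of $\varepsilon$ and $\mathcal A$. Then every such $v$ has a block $k$, called the selected block, with*

$$|v_k|\ge(1-\varepsilon)\|v\|_\infty,\qquad|Q(v)_k-v_k|\le\varepsilon\|v\|_\infty,\qquad|Q(v)_l|\le\varepsilon\|v\|_\infty\quad(l\ne k).$$

Call a state *admissible* if $e_1,e_2,e_3>0$ and $|X_k|\le r/100$ for every slow block $k$. An admissible state satisfies

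$$\|y\|_\infty\le9r,\qquad\langle\mathbf 1,y\rangle\ge5r.\tag{5}$$

Call a fast block $j$ *low* if $e_j\le\frac54\min_ie_i$.

**Lemma 2.** *In an admissible state, if $j$ is low and $\langle w_j,\psi\rangle\ge9.85\|\psi\|_\infty$, then $\langle y,\psi\rangle\le-\frac r4\|\psi\|_\infty$.*

These two lemmas determine the drift of the message $q$ in one round.

**Lemma 3.** *There are $\tau,N,c_0,C_0>0$, depending only on $\mathcal A,M,b$, with the following property for all $n\ge N^3$, $\sigma\in[0,1]$ and $\Lambda\ge1$. Suppose that the state is admissible, that $r\ge C_0\Lambda$, and that only entries of magnitude at most $\Lambda$ can be deleted. Then:*

*(i) $\mathbb Eq_k^2\ge c_0r^2$ and $\mathbb Eq_k^4\le C_0^4r^4$ for every block $k$;*

*(ii) $\mathbb Eq_j\le-c_0r$ for every low block $j$;*

*(iii) $\mathbb Eq_k\ge r$ for every slow block $k$.*

The lemmas are proved in Appendices A.3–A.5. Part (ii) pushes the smallest error upward. Part (iii) keeps the slow blocks nonzero in QRDA, so that the selection rule cannot remove them.

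**Theorem 1.** *Fix an alphabet $\mathcal A$, integers $M,b\ge1$ and $p\in(0,1)$. There are a dimension $d$, a covariance $\Sigma$ of rank three, and a vector $x^*$ with three nonzero entries such that the following holds.*

*For each $\eta,\delta\in(0,1]$ and $\lambda,\sigma\in[0,1]$, and for each of QCMD and QRDA, with probability at least $1-p$,*

$$F(x_t)-\min F\ \ge\ 1+\eta^2t\qquad\text{for all }t\ge1 .$$

*On the same event, this bound also holds for the average of $x_1,\dots,x_t$. In particular,*

$$\mathbb E\,\mathrm{Reg}_T\ \ge\ \tfrac12(1-p)\,\eta^2T^2 .$$

*The conclusions remain true if the selection rule, the server's quantization, or both are omitted.*

The proof is in Appendix A.6.

**Remark.** Take $M=1$ and $\sigma=\lambda=0$. On one and the same problem, small-step quantized SGD converges linearly and unquantized CMD adagrad has polylogarithmic regret, while QCMD has regret $\Omega(T^2)$. By Proposition 2, an adversary who wrote all the messages could not worsen the order of QRDA's regret.

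**Remark.** The order of quantization and preconditioning matters. For a fixed positive diagonal matrix $H$, the update $x-\eta H^{-1/2}Q(H^{-1/2}g)$ is quantized SGD for the Gaussian features $H^{-1/2}a$, so Proposition 1(a) applies to it. In contrast, (1) and (2) minimize the quantization error in the Euclidean norm and then take the step in a different norm.

## 5 Conclusion

The unbiasedness assumption of [14] cannot be replaced by minimality of the quantization error. No fixed alphabet, batch size or number of workers guarantees convergence on all Gaussian regression problems, and the regret can be quadratic.

This is a worst-case result and does not contradict the experiments of [14]. The dimension is a very large constant chosen after $\mathcal A,M,b$, and the covariance is singular. We treat the exact error minimizer on an unconstrained domain. The theorem does not cover error feedback, or the approximate threshold $0.75\|v\|_1/d$ that [14] substitutes to save computation.

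## References

1. D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
2. J. Bernstein, J. Zhao, K. Azizzadenesheli, A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. ICLR, 2019.
3. A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. JMLR 24, 2023.
4. X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. NeurIPS, 2020.
5. Y. S. Chow. A martingale inequality and the law of large numbers. Proc. Amer. Math. Soc. 11, 1960.
6. J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR 12, 2011.
7. S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
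8. S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
9. F. Li, B. Zhang, B. Liu. Ternary weight networks. arXiv:1605.04711.
10. X. Li, B. Karimi, P. Li. On distributed adaptive optimization with gradient compression. arXiv:2205.05632.
11. W. A. Sethares, I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson, R. R. Bitmead. Excitation conditions for signed regressor least mean squares adaptation. IEEE Trans. Circuits Syst. 35(6), 1988.
12. Y. Wang, L. Lin, J. Chen. Communication-compressed adaptive gradient method for distributed nonconvex optimization. arXiv:2111.00705.
13. W. Wen et al. TernGrad: Ternary gradients to reduce communication in distributed deep learning. NeurIPS, 2017.
14. K. Xu, J. Wangni, Y. Zhang, D. Ye, J. Wu, P. Zhao. Quantized adaptive subgradient algorithms and their applications. arXiv:2208.05631.

## A Appendix

### A.1 Proof of Proposition 1

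Constants in this proof may depend on the problem. Fix $x$ with $f=f(x)>0$ and put $m=\nabla f(x)$, so that $\|m\|^2\asymp f$. Regressing the features on the residuals gives

$$g=\chi m+\nu,\qquad \chi\sim\chi_b^2/b .$$

Given $\chi$, the vector $\nu$ is centered Gaussian with covariance $(\chi/b)(2f\Sigma-mm^\top)\preceq2\chi f\Sigma$. Hence the event

$$\mathcal E=\big\{1\le\chi\le2,\ \|\nu\|\le\|m\|/(4\sqrt d)\big\}$$

has probability bounded below, uniformly in $x$.

**(a)** Define

$$\Phi(v)=\max_{u\in\mathcal C}\big(\langle v,u\rangle-\tfrac12\|u\|^2\big)=\tfrac12\|Q(v)\|^2 .$$

This function is convex and even, and $Q(v)$ is a subgradient at $v$. Since $\mathcal C$ contains the coordinate axes, $\|v\|^2/(2d)\le\Phi(v)\le\|v\|^2/2$. The subgradient inequality and the symmetry of $\nu$ give

$$\mathbb E\langle m,Q(g)\rangle\ge\mathbb E\,\frac{\Phi(\nu+\chi m)+\Phi(\nu-\chi m)-2\Phi(\nu)}{2\chi}.$$

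The numerator is always nonnegative. On $\mathcal E$ it is at least $(\frac9{16}-\frac1{16})\|m\|^2/d$. Thus $\mathbb E\langle m,Q(g)\rangle\ge cf$.

Also $\mathbb E\|Q(g)\|^2\le\mathbb E\|g\|^2\le Cf$. By smoothness, $\mathbb Ef(x_{t+1})\le(1-c\eta+C\eta^2)\,\mathbb Ef(x_t)$, which proves (a).

**(b)** Treat the $Mb$ samples as one batch with gradient $g_t$, and put $G_t^2=\sum_{s\le t}\|g_s\|^2$. The step in coordinate $i$ is $-\eta\phi_i(g_{t,i})$, where

$$\phi_i(v)=\frac{v}{\delta+(\|g_{1:t-1,i}\|^2+v^2)^{1/2}}$$

is odd and increasing. Therefore $m_i[\phi_i(\chi m_i+\nu_i)+\phi_i(\chi m_i-\nu_i)]\ge0$ for every $i$.

Let $i$ maximize $|m_i|$. On $\mathcal E$, both arguments have the sign of $m_i$ and magnitude at least $|m_i|/2$. So, conditionally on the past,

$$\mathbb E\sum_im_i\phi_i(g_{t,i})\ge \frac{cf(x_t)}{1+G_{t-1}+\sqrt{f(x_t)}}.$$

We use the standard inequality

$$\sum_{t\le T}\frac{v_t^2}{(\delta+\|v_{1:t}\|)^2}\le\log\Big(1+\frac{\|v_{1:T}\|^2}{\delta^2}\Big).\tag{6}$$

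Together with smoothness and $f\ge0$, it yields

$$\mathbb E\sum_{t\le T}\frac{f(x_t)}{1+G_{t-1}+\sqrt{f(x_t)}}\le C+C\,\mathbb E\log(1+G_T^2/\delta^2)\le C\log T .$$

The last step holds because $\|x_t\|_\infty\le\eta t$ implies $\mathbb EG_T^2\le CT^3$.

By Gaussian tail bounds, with probability at least $1-p/2$ we have $\|g_t\|\le C\sqrt{f(x_t)}\log T$ for all $t\le T$. In that case $G_T\le C\sqrt{\mathrm{Reg}_T}\log T$. Markov's inequality now gives, with probability at least $1-p$,

$$\frac{\mathrm{Reg}_T}{1+\sqrt{\mathrm{Reg}_T}}\le C\log^2T .$$

This proves (b). ∎

### A.2 Proof of Proposition 2

For (2), Cauchy–Schwarz gives $|x_{t+1,i}|\le\eta\sqrt t$. Hence $F(x_t)=O(t)$.

For (1), Cauchy–Schwarz and (6) give

$$x_{t+1,i}^2\le\eta^2t\log\big(1+\|q_{1:t,i}\|^2/\delta^2\big).$$

Since $\|q_t\|\le\max_m\|g_t^{(m)}\|$ and $|x_{t,i}|\le\eta t$, we have $\mathbb E\|q_{1:t,i}\|^2=O(t^3)$. Jensen's inequality gives $\mathbb EF(x_t)=O(t\log t)$. Summing over $t$ proves both claims. ∎

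### A.3 Proof of Lemma 1

Assume $v\ne0$ and write $Q(v)=su$. Suppose that two coordinates $i,i'$ in one block have $u_i\ne u_{i'}$. Both $su_i$ and $su_{i'}$ are nearest levels to the common entry of $v$. Replacing $u_i$ by $u_{i'}$ therefore gives another nearest point of $\mathcal C$.

All nearest points have the same length, so $u_i=-u_{i'}$. The common entry is then zero, and its only nearest level is zero. This is a contradiction, so $Q(v)$ is constant on blocks.

Now use block coordinates and put $\hat u=Q(v)/\|Q(v)\|$. The line through each block indicator lies in $\mathcal C$, so

$$Q(v)=\langle v,\hat u\rangle\hat u,\qquad|\langle v,\hat u\rangle|\ge\|v\|_\infty .$$

Let $k$ be the largest block on which $u\neq0$. Any two block sizes differ by a factor of at least $N$. Hence $|\hat u_l|\le\rho/\sqrt N$ for $l\ne k$, where $\rho$ is the ratio of the largest to the smallest positive element of $\mathcal A$. So $\hat u$ is within $O(\rho/\sqrt N)$ of plus or minus the $k$-th basis vector, and the three inequalities follow. ∎

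### A.4 Proof of Lemma 2

By symmetry and scaling, take $j=1$ and $\|\psi\|_\infty=1$. The hypothesis reads

$$8(1-\psi_1)+(1+\psi_2)+(1+\psi_3)\le0.15,$$

and each term on the left is nonnegative. Therefore

$$\langle w_2,\psi\rangle=-8+(1-\psi_1)+8(1+\psi_2)-(1+\psi_3)\le-6.8 .$$

The same bound holds for $w_3$. Since block $1$ is low, $10e_1\le6.25(e_2+e_3)$ and $e_2+e_3\ge r$. Thus

$$\langle y,\psi\rangle\le10e_1-6.8(e_2+e_3)+0.3r\le-0.55r+0.3r=-r/4 .\qquad∎$$

### A.5 Proof of Lemma 3

We choose $\tau$ first, then $\varepsilon$, then $N$ by Lemma 1, and finally $c_0$ and $C_0\ge1$. Throughout, $\tau\ge46$ and $\varepsilon<\min\{10^{-3},\,1/(10M),\,1/(2\tau+2)\}$.

Let $\xi$ be the maximum of $(1+|\zeta|+\|z'\|_1+|\omega|)^2$ over the $Mb$ samples. Its moments are finite and depend only on $Mb$. By (4) and (5),

$$G:=\max_m\|\tilde g^{(m)}\|_\infty\le C\tau^2\xi r .$$

Applying Lemma 1 at the workers and at the server gives $\|q\|_\infty\le4G$. This proves the fourth-moment bound. It also gives the following two facts.

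**(F1)** For either sign, $(\pm q_l)_+$ is at most $3\varepsilon G$ plus the largest value of $(\pm\tilde g^{(m)}_l)_+$ among the workers that select $l$. If no worker selects $l$, that value is taken as zero.

**(F2)** If all workers select $l$ and their entries $\tilde g_l^{(m)}$ have a common sign, then $q_l$ has that sign and $|q_l|\ge\frac12\min_m|\tilde g_l^{(m)}|$.

To check (F2), note that the mean of these entries has magnitude at least $0.9G/M$. So entry $l$ of the server's input has magnitude at least $0.8G/M$, and the other entries have magnitude at most $0.1G/M$. The server therefore selects $l$, and $q_l$ differs from the mean by at most $0.3G/M$. Both facts also hold if the server does not quantize.

**Slow blocks.** Let $k=3+i$. One sample contributes

$$(\tau\zeta+z_i')\big(\tau\zeta\langle\mathbf 1,y\rangle+\langle z',y\rangle-\sigma\omega\big)\ge-C\tau\xi r$$

to the average $\psi_i$, because the term in $\tau^2$ is nonnegative. By (F1) and $\varepsilon\le1/\tau$, we always have $q_k\ge-C\tau\xi r$.

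Consider the event that every sample has $\zeta\in[1,2]$, $z_i'\in[2,3]$, the other two entries of $z'$ in $[0,1]$, and $|\omega|\le1$. Its probability $p_1>0$ does not depend on $\tau$. On this event every residual is at least $5\tau r-46r\ge4\tau r$. Moreover, every sample has $\langle w_k,z\rangle\ge9.9\tau$ and

$$0\le\langle w_l,z\rangle\le\Big(1-\frac1{2\tau+2}\Big)\langle w_k,z\rangle\qquad(l\ne k).$$

So every worker has $g_k\ge39\tau^2r>\Lambda$ and selects $k$. By (F2), $q_k\ge\tau^2r$. Hence

$$\mathbb Eq_k\ge(p_1\tau^2-C\tau)\,r,$$

with $C$ independent of $\tau$. Fix $\tau$ so that the right side is at least $r$. This proves (iii) and, by Jensen's inequality, the lower bound in (i) for slow blocks. From now on, constants may depend on $\tau$.

**Fast blocks.** By (5), at least one point $v\in\{v_j,\ v_j+10^{-3}\mathbf 1\}$ has $|\langle v,y\rangle|\ge r/400$. At either point, entry $j$ of $Wv$ is at least $10$, and all other entries have magnitude at most $9.91$.

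Consider the event that every sample has $\|z-v\|\le\vartheta$ and $|\omega|\le1$, where $\vartheta$ is a small absolute constant. Its probability is at least some $p_0=p_0(\tau,M,b)>0$. On this event every worker has

$$g=\langle v,y\rangle Wv+O(\vartheta r+1).$$

For small $\vartheta$ and large $C_0$, entry $j$ is not deleted and every worker selects it. By (F2), $q_j$ has the sign of $\langle v,y\rangle$, and $|q_j|\ge4|\langle v,y\rangle|\ge r/100$. This completes (i).

Now let $j$ be low. Lemma 2 gives $\langle v_j,y\rangle\le-r/4$. Taking $v=v_j$ above shows that $q_j\le-r$ with probability at least $p_0$.

It remains to bound the positive part of $q_j$. Suppose that a worker selects $j$ with $\tilde g_j>0$. If $9.9\|\psi\|_\infty\le\Lambda$, then $g_j\le10\|\psi\|_\infty\le2\Lambda$. Otherwise the largest slow entry is not deleted, so

$$g_j\ge(1-\varepsilon)\,9.9\|\psi\|_\infty\ge9.85\|\psi\|_\infty .$$

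Lemma 2 and (4) then give

$$-\frac r4\|\psi\|_\infty\ge\langle y,\psi\rangle=\frac1b\sum\big(\langle z,y\rangle^2-\sigma\omega\langle z,y\rangle\big)\ge-\frac\xi4,$$

so $g_j\le10\xi$. In both cases, (F1) yields $(q_j)_+\le C(\Lambda+\varepsilon r)\xi$. Therefore

$$\mathbb Eq_j\le-p_0r+C(\Lambda+\varepsilon r)\le-p_0r/2$$

once $\varepsilon$ is small and $C_0$ is large. This proves (ii). ∎

### A.6 Proof of Theorem 1

We trap the fast blocks between two barriers that grow like $\sqrt t$, and keep the slow blocks below a much smaller barrier.

**Constants.** Take $\tau,N,c_0,C_0$ from Lemma 3, and set

$$c_1=\sqrt{c_0/2},\qquad C_1=1+2C_0,\qquad K=\max\{2,\ 6NC_0/c_1\}.$$

Choose $\kappa\in(0,1)$, and then a large $n\ge N^3$, such that

$$\kappa K\Big(\frac{2C_0^2}{c_1^2}+\frac12\Big)\le\frac{c_0}{C_1},\qquad\frac N{\sqrt n}\cdot\frac{C_0}{c_1}\le\frac{\kappa^2}{3000}.\tag{7}$$

This fixes $d$. We then choose large numbers $D,t_1,t_0,A$, in that order. None of these choices depends on $\eta,\delta,\lambda,\sigma$. The constants in $c$, $C$ and $\asymp$ do not depend on $n$ or on anything chosen after it.

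Put $\alpha=\eta\sqrt n\le\sqrt d$. Fast blocks have $\alpha\le\alpha_j\le N\alpha$, and slow blocks have $\alpha_k\le N\alpha/\sqrt n$. All blocks have $\lambda_k,\delta_k\le\sqrt d$. Define

$$h_t=\Big(\sum_{s<t}r_s^2\Big)^{1/2},\qquad V_t=\sqrt{A^2+\alpha h_t},\qquad B_t=V_t-A,\qquad U_t=A+\alpha\sqrt t .$$

Note that $B_tV_t\le\alpha h_t$. Call round $t$ *good* if both of the following conditions hold.

- **(G1)** Fast blocks satisfy $0.9(A+\kappa B_t)\le e_{t,j}\le2KV_t$, and slow blocks satisfy $|X_{t,k}|\le(A+\kappa B_t)/200$.
- **(G2)** In the case of QRDA, either $t\le t_0$ or all six entries of $X_t$ are nonzero.

Goodness is determined before the samples of round $t$ are drawn. Write $\mathbb E_t$ for expectation given that past. In a good round, Lemma 3 applies with $\Lambda=2t_0\sqrt d$, provided that $0.9A\ge C_0\Lambda$.

Round $1$ is good. Let $T$ be the first round that is not good. We show that, on an event of probability at least $1-p$, a finite $T$ leads to a contradiction.

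**Step 1: scales.** For $t<T$ we have $0.9\kappa V_t\le r_t\le2KV_t$. So for $t\le T$ we get $h_t\le2K\sqrt t\,V_t$, and hence $V_t\le A+2K\alpha\sqrt t$.

Conversely, $V_t\ge0.45\kappa\alpha\sqrt t$ for $t\le T$. For $t=1$ this follows from $A\ge\alpha$. For $t\ge2$, induction gives

$$h_t\ge0.9\kappa\cdot0.45\kappa\alpha\sqrt{t(t-1)/2}\ge(0.45\kappa)^2\alpha t,$$

and $V_t^2\ge\alpha h_t$ completes the step. Since also $V_t\ge A$ and $B_t=\alpha h_t/(V_t+A)$, we obtain

$$r_t\asymp U_t\quad(t<T),\qquad V_t\asymp U_t,\quad h_t\asymp\sqrt t\,U_t,\quad B_t\asymp\alpha\sqrt t\quad(2\le t\le T).\tag{8}$$

Put $\mu_t=\alpha r_t/h_t$, so that $\mu_t\asymp\alpha/\sqrt t$ for $2\le t<T$. The definitions give

$$B_{t+1}-B_t=\frac{\alpha r_t^2}{(h_{t+1}+h_t)(V_{t+1}+V_t)} .$$

For $t_1\le t<T$ we have $r_t\le h_t$, and therefore

$$\frac{\mu_tr_t}{6V_t}\le B_{t+1}-B_t\le\frac{\mu_tr_t}{4V_t}.\tag{9}$$

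**Step 2: concentration.** We use Chow's inequality [5]. If $m_s$ are square-integrable martingale differences and $\beta_s$ is a positive nondecreasing deterministic sequence, then

$$\mathbb P\Big(\exists t:\ \Big|\sum_{s\le t}m_s\Big|>D\beta_t\Big)\le D^{-2}\sum_s\frac{\mathbb Em_s^2}{\beta_s^2}.$$

For each block, apply it to $q_{s,k}-\mathbb E_sq_{s,k}$ with $\beta_s=s^{3/4}U_s$, and to $q_{s,k}^2-\mathbb E_sq_{s,k}^2$ with $\beta_s=s^{3/4}U_s^2$. In both cases multiply the differences by the indicator of $s<T$. By Lemma 3(i) and (8), each failure probability is at most $C/D^2$.

Step 4 adds finitely many more applications with the same bound. Choose $D$ so that the total failure probability is at most $p$, and work on the event that none of them fails.

By (8), $Dt^{3/4}U_t^2\le CDt^{-1/4}h_t^2$. Also $\delta_k\le A\le h_t$ for $t\ge2$. So for large $t_1$, Lemma 3(i) gives

$$c_1h_t\le\|q_{1:t-1,k}\|\le H_{t-1,k}\le C_1h_t\qquad(t_1\le t\le T).\tag{10}$$

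If $T>t_0$, with $t_0$ and $A$ large, Lemma 3(iii) similarly gives

$$|\theta_{T-1,k}|\ge\sum_{s<T}r_s-DT^{3/4}U_T\ge cTU_T>\lambda_kT\qquad\text{for slow }k.\tag{11}$$

**Step 3: one recursion for both methods.** Fix a block $k$ and drop its index from $X,q,H,\theta$. Put $Y_t=X_t$ for QCMD, and $Y_t=\alpha_k\theta_{t-1}/H_{t-1}$ for QRDA. We always have $|X_t|,|Y_t|\le\alpha_kt$. By (8) and (10), for large $A$,

$$|X_t-Y_t|\le\frac{\alpha_k\lambda_kt}{c_1h_t}\le\frac{C\alpha\sqrt{dt}}A\le\frac{\kappa B_t}{10}\qquad(t_1\le t\le T).\tag{12}$$

Let $\pi_t=q_t^2/(c_1h_t)^2$. The increment $H_t-H_{t-1}$ is at most $|q_t|$, and also at most $q_t^2/\|q_{1:t-1}\|$. Hence, for $t_1\le t<T$,

$$Y_{t+1}=(1-\gamma_t)Y_t-\frac{\alpha_kq_t}{H_{t-1}}+\rho_t,\qquad0\le\gamma_t\le\min\{1,\pi_t\},\qquad|\rho_t|\le\alpha_k\pi_t+\frac{\alpha_k\sqrt d}{c_1h_t}.\tag{13}$$

Here $\gamma_t=0$ for QCMD, and $\gamma_t=1-H_{t-1}/H_t$ for QRDA.

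**Step 4: barriers.** For each barrier we define a gap $R_t$ and an increment $J_t$ such that, for $t_1\le t<T$,

$$R_{t+1}\ge\min\{R_t,0\}+J_t-|\rho_t|,\qquad\text{and}\qquad\mathbb E_tJ_t\ge0\ \text{ whenever }R_t<0.\tag{14}$$

*Upper barriers.* For a fast block take $L=K$ and $\varsigma=1$. For a slow block take $L=\kappa/400$ and each of $\varsigma=\pm1$. Define

$$R_t=LB_t-\varsigma Y_t,\qquad J_t=L(B_{t+1}-B_t)+\frac{\varsigma\alpha_kq_t}{H_{t-1}} .$$

The first part of (14) follows from (13), because $(1-\gamma_t)\varsigma Y_t\le\max\{\varsigma Y_t,LB_t\}$. By (9), (10) and Lemma 3(i),

$$\mathbb E_tJ_t\ge\mu_t\Big(\frac{Lr_t}{6V_t}-\frac{\alpha_k}\alpha\cdot\frac{C_0}{c_1}\Big).$$

For a slow block this is nonnegative by (7), since $r_t\ge0.9\kappa V_t$. For a fast block, $R_t<0$ and (12) imply $r_t\ge A+X_t\ge V_t$. The expression is then nonnegative by the choice of $K$.

*Lower barrier.* For a fast block $k$ define

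$$R_t=Y_t-\kappa B_t,\qquad J_t=-\frac{\alpha_kq_t}{H_{t-1}}-\kappa B_t\pi_t-\kappa(B_{t+1}-B_t).$$

The first part of (14) follows from $(1-\gamma_t)Y_t\ge\min\{Y_t,\kappa B_t\}-\gamma_t\kappa B_t$.

If $R_t<0$, then (12) gives $e_{t,k}\le1.1(A+\kappa B_t)$, so block $k$ is low by (G1). Moreover, $r_t\le2KV_t$ and $B_tV_t\le\alpha h_t$ give $B_tr_t^2/h_t^2\le2K\mu_t$. Lemma 3, together with (9), (10) and (7), now yields

$$\mathbb E_tJ_t\ge\mu_t\Big(\frac{c_0}{C_1}-\frac{2\kappa KC_0^2}{c_1^2}-\frac{\kappa K}2\Big)\ge0 .$$

*Fluctuations.* In any round $t_1\le t<T$ in which (10) holds, every barrier satisfies

$$\mathbb E_tJ_t^2\le C\alpha^2/t,\qquad\mathbb E_t(\alpha_k\pi_t)^2\le C\alpha^2/t^2 .$$

The remaining applications of Chow's inequality are to $J_t-\mathbb E_tJ_t$ and $\alpha_k(\pi_t-\mathbb E_t\pi_t)$, with $\beta_t=\alpha t^{1/4}$. We multiply these differences by the indicator of such a round, which is determined by the past. Each failure probability is at most $C/D^2$, independently of $t_1$. On our event, (8) and (13) then give

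$$\sum_{t_1\le t<T}|\rho_t|\le C\alpha\big(DT^{1/4}+\sqrt{dT}/A\big).$$

**Step 5: round $T$ is good.** Suppose first that $T>t_1$, and fix a barrier with $R_T<0$. Let $s$ be the last time in $[t_1,T]$ with $R_s\ge0$, or let $s=t_1$ if there is no such time. Then:

- $\min\{R_s,0\}\ge-|R_{t_1}|\ge-C\alpha t_1$;
- $\mathbb E_sJ_s\ge-C\alpha$;
- $\mathbb E_tJ_t\ge0$ for $s<t<T$;
- the sum of $J_t-\mathbb E_tJ_t$ over $s\le t<T$ is at least $-2D\alpha T^{1/4}$.

Summing (14) from $s$ to $T-1$ bounds $R_T$ from below. Applying this to every barrier and using (12), we obtain

$$\kappa B_T-Z_T\le X_{T,j}\le KB_T+Z_T\quad(j\text{ fast}),\qquad|X_{T,k}|\le\frac{\kappa B_T}{400}+Z_T\quad(k\text{ slow}),\tag{15}$$

where

$$Z_T=C\alpha\big(t_1+DT^{1/4}+\sqrt{dT}/A\big).$$

If $T\le t_1$, then (15) follows directly from $|X_{T,k}|\le\alpha_kT$ and (8).

Since $B_T\asymp\alpha\sqrt T$, we can choose $t_0$ and then $A$ so that $Z_T\le\kappa B_T/400$ whenever $T>t_0$. Since $\alpha\le\sqrt d$, enlarging $A$ also gives $Z_T\le A/400$ whenever $T\le t_0$. In both cases $Z_T\le(A+\kappa B_T)/400$, so (15) implies (G1) at time $T$.

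If $T>t_0$, then (15) shows that the fast entries of $X_T$ are positive. For QRDA, (11) shows that the slow entries are nonzero. So (G2) also holds, and round $T$ is good. This contradiction proves that $T=\infty$ on our event.

**Step 6: the loss.** By (5) and (8), $\langle\mathbf 1,y_t\rangle\ge cU_t$ for all $t$. Since $y$ is an affine function of $x$, the running average satisfies the same inequality with a smaller $c$. The covariance of $z$ is at least $I_3$. So for $x$ equal to $x_t$ or to the running average,

$$F(x)-\min F\ \ge\ F(x)-F(x^*)\ \ge\ \tfrac16\langle\mathbf 1,y\rangle^2-\|x^*\|_1\ \ge\ c\,(A^2+n\eta^2t)-2NA .$$

The constant $c$ does not depend on $n$ or $A$. Taking both large enough makes the right side at least $1+\eta^2t$. Finally, the excess loss is always nonnegative, so summing over $t$ gives the bound on the expected regret. ∎
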